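# Adaptive Wavelet Estimation of a Product Density from Unlabelled Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Zeng (Results Math. 76:196, 2021) estimated a product of Besov densities with unbounded supports by multiplying one wavelet estimator per block. This requires knowing which factor generated each observed block. We ask what remains possible when the $k$ blocks of every observation are recorded in no particular order. Without any separation or tail condition, we determine the minimax $L^p$ risk up to constants for every $1<p<\infty$, except for two values of $p$ where a logarithmic gap remains. A single wavelet estimator attains these rates without knowing the smoothness. The labels have no effect on the exponent in an explicit part of the tail zone, and they improve it everywhere else. For $k\ge3$ a new zone appears, whose exponent depends on $k$.

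**Mathematics Subject Classification.** 42C40, 62G07, 62G20.

**Keywords.** Wavelets, Density estimation, Independence hypothesis, Unordered observations, Besov spaces.

## 1. Introduction

Wavelet thresholding estimates a compactly supported Besov density at nearly the optimal $L^p$ rate [7]. On the whole space, mass can spread so thinly that slower rates occur for small $p$ [12]. Goldenshluger and Lepski [9] found the complete list of exponents: there are a tail zone, a dense zone and two sparse zones. Following Rebelles [17], Cao and Zeng [6] considered densities that factor over independent blocks of coordinates. They obtained the same list, with the dimension of a block in place of the full dimension.

The estimator in [6] sorts the data by block and treats each block separately. It uses the label of every block, but never uses which blocks were observed together. What can be estimated if only the second kind of information is kept?

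Only blocks of equal dimension can be confused, so let $k\ge2$ and let $f=f_1\otimes\cdots\otimes f_k$, where each $f_i$ is a density on $\mathbb R^d$. From $n$ independent vectors $(X_{t1},\dots,X_{tk})$ with density $f$, we observe only the unordered sets
$$Y_t=\{X_{t1},\dots,X_{tk}\},\qquad t=1,\dots,n .$$
The order of the factors cannot be recovered, so the loss is
$$\Delta_p(\widehat f,f):=\min_{\pi}\|\widehat f-f_{\pi(1)}\otimes\cdots\otimes f_{\pi(k)}\|_p ,$$
where $\pi$ runs over the permutations. The pooled points reveal only $f_1+\dots+f_k$. Everything else must come from the independence hypothesis.

Such data occur as unordered pairs [11] and as anonymous bids in auctions [13]. For $d=1$, Lamy [13] identified the distribution functions as the roots of a polynomial and studied a kernel estimator based on this fact. Roots become unstable when they collide, and we know of no minimax result for this model over classes whose factors may be close or equal. Laws of randomly permuted independent variables are compared with product laws in [10]. The opposite loss of information, where labels are kept and the pairing is broken, is studied in [5].

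The closest rates belong to other models. Doss et al. [8] obtained $(D/n)^{1/4}+n^{-1/(4k-2)}$ for the mixing distribution of a $k$-component Gaussian mixture in $\mathbb R^D$. Abraham et al. [1] treated two-state hidden Markov models with $L^2[0,1]$ loss and emission densities at distance at least $\zeta$. Their rate contains the term $(n\zeta^2)^{-s/(2s+1)}$, and equating this term with $\zeta$ suggests our dense exponent.

We borrow from [8] the plan of using second moments first and then matching higher moments along finitely many directions. In our setting the loss is not Hilbertian, the noise depends on the unknown height of the density, and each resolution level has infinitely many coefficients. We therefore replace principal components by a bound on the decreasing rearrangement of the coefficient errors, valid at all levels with one common rotation of the factors. We also use medians of means [14], barycentric spanners [3] and thresholds that depend on rank, as in [2].

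### 1.1. Wavelets and Besov Spaces

Let $\psi^0$ be an $m$-regular tensor-product Daubechies scaling function on $\mathbb R^d$, with wavelets $\psi^1,\dots,\psi^{2^d-1}$. We take them all supported in $[0,T]^d$, with $T$ an integer. An index is a triple $\lambda=(j,\iota,z)$ with $j\ge0$ and $z\in\mathbb Z^d$, where $\iota=0$ is allowed only for $j=0$. Put
$$u=2^{-jd},\quad \psi_\lambda=\psi^\iota(2^j\cdot-z),\quad Q_\lambda=2^{-j}(z+[0,T)^d),\quad \theta_\lambda(h)=u^{-1}\int h\psi_\lambda .$$
Then $h=\sum_\lambda\theta_\lambda(h)\psi_\lambda$ in $L^p$. For $0<s<m$ and $\sigma:=s/d$, the norm of $B^s_{r,q}(\mathbb R^d)$ is equivalent to the $l_q$ norm over $j$ of $u^{1/r-\sigma}\|(\theta_\lambda(h))_{\lambda\text{ of level }j}\|_{l_r}$; see [16].

A *layer* is the set of indices with given $j$, $\iota$ and $z$ modulo $T$. Each level has a bounded number of layers. The cubes $Q_\lambda$ of a layer are disjoint, so within a layer
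$$\Big\|\sum\theta_\lambda\psi_\lambda\Big\|_p\sim u^{1/p}\|\theta\|_{l_p}.\tag{1.1}$$
For a sequence $\theta$ on a layer, $\theta^*(N)$ is the $N$-th largest of the $|\theta_\lambda|$. It satisfies
$$(\theta+\theta')^*(N)\le\theta^*(\lceil N/2\rceil)+\theta'^*(\lceil N/2\rceil).\tag{1.2}$$
Whenever a layer and an integer $N\ge1$ are given, we write
$$V=Nu,\qquad v=V\wedge1,\qquad L=\ln(e/v).$$

Let $\mathcal F$ be the set of products $f_1\otimes\cdots\otimes f_k$ of densities with $\|f_i\|_{B^s_{r,q}}\le M$ and $\|f_i\|_\infty\le M$. Constants in $\lesssim$, $\gtrsim$ and $\sim$ do not depend on $n$ or $f$, and $n$ is large.

### 1.2. Wavelet Estimator and Selection Rule

Write $\mathbf f=(f_1,\dots,f_k)^\top$ and $\mu=f_1+\dots+f_k$. For a bounded function $w$, let $F(w)=\int w\mathbf f\in\mathbb R^k$. We call $w$ *admissible* if $\int w^2\mu\le1$. In that case $|F(w)|\le1$, where $|\cdot|$ is the Euclidean norm.

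For two observations $\{x_i\}$ and $\{x_i'\}$, independence shows that
$$\sum_{i,l}w(x_i)w'(x'_l)-\sum_{i\ne l}w(x_i)w'(x_l)\tag{1.3}$$
has mean $F(w)\cdot F(w')$. Its second moment is at most $4k^4$ when $w$ and $w'$ are admissible.

A *dictionary* is a finite set $W$ of bounded functions. Given a subsample, evaluate (1.3) on disjoint pairs of observations. Let $\widehat\Gamma_W(w,w')$ be the median of $\lceil8(p+5)\ln(n|W|)\rceil$ means over groups of equal size, or $0$ if there are too few pairs. Put
$$\tau(W)=C_0\Big(\frac{\ln(n|W|)}n\Big)^{1/4},\qquad \tau_n=\Big(\frac{\ln n}n\Big)^{1/4}.$$
A linear map $G$ with values in $\mathbb R^k$ *fits* $W$ if
$$|G(w)\cdot G(w')-\widehat\Gamma_W(w,w')|\le\tau(W)^2\qquad\text{for all }w,w'\in W.$$
If $G$ fits $W$, so does $OG$ for every orthogonal matrix $O$. We write $\|G\|_W=\max_{w\in W}|G(w)|$.

Choose elements of $W$ whose images form a basis of $\operatorname{span}G(W)$ of maximal volume, and pad them with zero functions to a list $w_1,\dots,w_k$. These are the *anchors* $A(G,W)$. By Cramer's rule, every $w\in W$ satisfies
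$$G(w)=\sum_lc_lG(w_l)\quad\text{with }|c_l|\le1.\tag{1.4}$$

Split the sample into five parts of size $n_0=\lfloor n/5\rfloor$. Each of the following steps uses a new part. A dictionary keeps the $\widehat\Gamma_W$ computed when it is first fitted.

*Step 1.* In each layer with $u\ge1/n$, rank the indices by the number of observed points in $Q_\lambda$, largest first. Ties follow a fixed enumeration. The indices of rank at most $n$ in these layers are called *active*. For integers $0\le K<K'\le n$ and $1\le N\le K'-K$, put $\Lambda(K,N)=C_1\min\{v,(N/K)^{1/2}\}$ and
$$W(K,K',N)=\Big\{\Lambda(K,N)^{-1/2}\sum_{\lambda\in S}\pm\psi_\lambda:\ S\text{ consists of $N$ indices with ranks in }(K,K']\Big\}.$$

*Step 2.* Choose $G_0$ fitting all these dictionaries, in all these layers. Let $\mathcal A$ be the union of their anchors $A(G_0,W)$.

*Step 3.* Choose $G_1$ fitting $\mathcal A$ and all the dictionaries of Step 1. For each $i\le k$, let $y_\lambda$ be the $i$-th coordinate of $u^{-1}G_1(\psi_\lambda)$ if $\lambda$ is active, and $0$ otherwise. Define
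$$t(N)=C_3\frac{v^{1/2}}V\Big(\frac{NL+\ln n}n\Big)^{1/4}.\tag{1.5}$$
If $|y_\lambda|$ is the $N$-th largest in its layer, put $\widetilde y_\lambda=\operatorname{sgn}(y_\lambda)\big(|y_\lambda|-t(\lceil N/2\rceil)\big)_+$. Let $g_i=\sum\widetilde y_\lambda\psi_\lambda$ and $\mathbf g=(g_1,\dots,g_k)^\top$.

*Step 4.* Let $\mathcal N$ be a $1/n$-net of the ball $\{b\in\mathbb R^k:|b|\le2\}$ with $O(n^k)$ points. For $b\in\mathcal N$, let $\bar g_b$ be $b\cdot\mathbf g$ truncated at $\pm2kM$, and let $\chi_b=\operatorname{sgn}(\bar g_b)|\bar g_b|^{p-1}$. With $\bar p=\max\{2,p/(p-1)\}$, put
$$\mathcal B=\mathcal A\cup\Big\{\frac{\chi_b}{\sqrt{k(1\vee M)}\,\|\chi_b\|_{\bar p}}:\ b\in\mathcal N,\ \chi_b\neq0\Big\}.$$
Choose $G_2$ fitting $\mathcal B$ with $\|G_2-G_1\|_{\mathcal A}\le C_2\tau_n$.

*Step 5.* Let $w_1,\dots,w_k$ be the anchors $A(G_2,\mathcal B)$, and let $U$ be the matrix with columns $G_2(w_l)$. Fix a set $\mathcal C$ of $k^3$ vectors in the $l_1$ unit ball of $\mathbb R^k$, any $k$ of which are linearly independent. Let $e_1,\dots,e_k$ be the elementary symmetric polynomials. For $c\in\mathcal C$ and $w^c=\sum c_lw_l$, let $\widehat e_{\nu,c}$ be the median of $2\lceil p\rceil+1$ group means of $e_\nu(w^c(X_{t1}),\dots,w^c(X_{tk}))$. Select
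$$\widehat U\in\operatorname*{argmin}_{U'\in[-1,1]^{k\times k}}\max_{\nu,c}|e_\nu(U'c)-\widehat e_{\nu,c}|,\qquad \widehat O\in\operatorname*{argmin}_{O'\text{ orthogonal}}\|O'U-\widehat U\| .$$

Finally, let $\widehat f_i$ minimize the $L^p$ distance to $(\widehat O\mathbf g)_i$, within $1/n$, among densities bounded by $M$. The estimator is
$$\widehat f=\widehat f_1\otimes\cdots\otimes\widehat f_k.\tag{1.6}$$
If a required choice is impossible, each $\widehat f_i$ is a fixed density bounded by $M$. All choices are made measurably, from closed finite-dimensional sets or from a countable dense set. The constants $C_0,\dots,C_3$ are fixed in Section 2. They depend only on $k,d,p,M$ and the wavelets, so $\widehat f$ does not use $s$, $r$ or $q$.

### 1.3. Main Results

Put $a=(\sigma-1/r)_+$ and
$$\beta_1=\frac{\sigma(1-1/p)}{\sigma+1-1/r},\qquad \beta_2=\frac{\sigma}{4\sigma+1},\qquad 
\beta_3=\begin{cases}\dfrac{\sigma r}{(\sigma r+1)p},&\sigma\le1/r,\\[3mm] \dfrac{a+1/p}{4a+2},&\sigma>1/r,\end{cases}$$
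$$\beta_4=\frac1k\min\Big\{\frac12,\frac{a+1/p}{2a+1}\Big\},\qquad \rho_n=n^{-\beta_1}+n^{-\beta_2}+\Big(\frac{\ln n}n\Big)^{\beta_3}.$$
The three terms of $\rho_n$ dominate for $p<p_1$, $p_1<p<p_2$ and $p>p_2$ respectively, where
$$p_1=\frac{4\sigma+1}{3\sigma+1/r},\qquad p_2=\frac{4\sigma+1}{\sigma+1/r}.$$
Let $\alpha_n=\ln n$ if $p\in\{p_1,p_2\}$, and $\alpha_n=1$ otherwise.

**Theorem 1.1.** *Let $k\ge2$, $0<s<m$, $r,q\in[1,\infty]$ and $1<p<\infty$. Then the estimator (1.6) satisfies*
$$\sup_{f\in\mathcal F}E\,\Delta_p(\widehat f,f)^p\lesssim\big(\alpha_n\rho_n+n^{-\beta_4}\big)^p .$$

**Theorem 1.2.** *For the same parameters, there is a constant $M_0$ such that, for $M\ge M_0$,*
$$\inf_{\widetilde f}\sup_{f\in\mathcal F}E\,\Delta_p(\widetilde f,f)^p\gtrsim\big(\rho_n+n^{-\beta_4}\big)^p ,$$
*where the infimum is over all estimators based on $Y_1,\dots,Y_n$.*

*Remark 1.1.* The exponents compare with the labelled ones of [6, 9] as follows. In each column, the exponent of the risk is the smallest applicable entry.

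| Zone | With labels | Without labels |
|---|---|---|
| tail | $\beta_1$ | $\beta_1$ |
| dense | $\sigma/(2\sigma+1)$ | $\sigma/(4\sigma+1)$ |
| sparse, $\sigma\le1/r$ | $\sigma r/p$ | $\sigma r/((\sigma r+1)p)$ |
| sparse, $\sigma>1/r$ | $(a+1/p)/(2a+1)$ | $(a+1/p)/(4a+2)$ |
| collision of $k$ factors | absent | $\beta_4$ |

The two exponents agree exactly when $\beta_1\le\min\{\beta_2,\beta_3,\beta_4\}$. As $p$ grows, $\beta_1$ increases from $0$ and the other exponents do not increase. The condition therefore describes a nonempty interval $1<p\le p_0$ with $p_0\le p_1$. For $p<p_0$, Theorem 1.1 gives $n^{-\beta_1}$. This improves the bound of [6, Theorem 1.2] by its logarithmic factors, although no labels are used.

*Remark 1.2.* For $k=2$ one has $n^{-\beta_4}\lesssim\rho_n$ and $p_0=p_1$. For $k\ge3$ the collision term can dominate, and it does so for all large $p$ when $\sigma>1/r$. No amount of smoothness gives a rate faster than $n^{-1/(2k)}$. When all coordinates are independent ($d=1$), $k$ is the full dimension. Thus the dimension-free exponent of [6, Remark 1.3] depends on the labels.

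*Remark 1.3.* We do not determine the exact logarithmic factor at $p=p_1$ and $p=p_2$. The dictionaries are exponentially large, and no claim is made about computation.

## 2. Oracle Inequality

This section shows that $\mathbf g$ estimates a rotation of $\mathbf f$. No smoothness is used, and all constants depend only on $k,d,p,M$ and the wavelets.

**Lemma 2.1.** *Suppose that $G$, $G'$ and $G''$ fit $W$. Then*

(i) $\|G'-G''\|_W\le k\|G'-G''\|_{A(G,W)}+3(k+1)\tau(W)$;

(ii) $\|G-OG'\|_W\lesssim\tau(W)$ *for some orthogonal matrix $O$.*

*Proof.* Write $\tau=\tau(W)$. The Gram matrices of two maps fitting $W$ differ entrywise by at most $2\tau^2$. For $w\in W$, take $c_l$ from (1.4) and put $\bar w=w-\sum c_lw_l$. Since $G(\bar w)=0$, both $|G'(\bar w)|^2$ and $|G''(\bar w)|^2$ are at most $2(k+1)^2\tau^2$. This gives (i).

Let $P$ and $P'$ have columns $G(w_l)$ and $G'(w_l)$. Then $\|P^\top P-P'^\top P'\|\le2k\tau^2$ in operator norm. Positive semidefinite matrices satisfy $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}$ [4, Chapter X]. The polar decompositions of $P$ and $P'$ therefore give an orthogonal $O$ with $\|P-OP'\|\le\sqrt{2k}\,\tau$. Applying (i) to $G$ and $OG'$ proves (ii). □

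For a set $S$ of indices in one layer, write $\mu(S)=\sum_{\lambda\in S}\int_{Q_\lambda}\mu$. Since $\int\mu=k$ and $\mu\le kM$,
$$\mu(S)\lesssim v\qquad\text{if }|S|=N.\tag{2.1}$$

**Lemma 2.2.** *For suitable $C_0,C_1,C_2$, there is an event $\Omega$, determined by the first four parts of the sample, with $P(\Omega^c)\lesssim n^{-p}$, on which the following hold.*

(i) *In each layer with $u\ge1/n$, and for $1\le K\le n$, every finite set $S$ of indices with ranks above $K$ satisfies $\mu(S)\lesssim(|S|/K)^{1/2}$.*

(ii) *All dictionaries consist of admissible functions, $F$ fits all of them, and Steps 2–4 can be carried out.*

(iii) *There is an orthogonal $O$ with $\|G_2-OF\|_{\mathcal B}+\|G_1-OF\|_{\mathcal A}\lesssim\tau_n$.*

*The constants do not depend on $C_3$.*

*Proof.* In (i) we may assume $N=|S|\le K$, because $\mu(S)\le k$. Call $\lambda$ heavy if $\mu(\{\lambda\})>1/n$. A layer has at most $kn$ heavy indices, and hence at most $(ekn/N)^N$ sets $S'$ of at most $N$ heavy indices.

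The number $n(S')$ of points in the cubes of $S'$ is a sum of independent Bernoulli variables with total mean $n_0\mu(S')$. Thus $Ee^{-n(S')}\le e^{-n_0\mu(S')/2}$, and
$$P\{n_0\mu(S')/2>n(S')+x\}\le e^{-x}.$$
Take $x=(p+3)N\ln(ekn/N)$, and note that $N\ln(ekn/N)\ge\ln n$. A union bound over $S'$, over $N\le n$ and over $O(\ln n)$ layers leaves an exceptional probability $O(n^{-p})$.

A cube of rank above $K$ contains at most $kn_0/K$ points. Taking for $S'$ the heavy part of $S$, we obtain
$$\mu(S)\le\frac Nn+\mu(S')\lesssim\frac NK+\frac Nn\ln\frac{ekn}N\lesssim\Big(\frac NK\Big)^{1/2}.$$

By (i) and (2.1), the functions of Step 1 are admissible once $C_1$ is large. Those added in Step 4 are admissible by Hölder's inequality, since every $L^t$ norm of $\mu$, $1\le t\le\infty$, is at most $k(1\vee M)$.

For $J$ i.i.d. variables with bounded second moment and $x\ge1$, the median of $\lceil8x\rceil$ group means has error $O(\sqrt{x/J})$ with probability at least $1-e^{-x}$ [14]. If $J<\lceil 8x\rceil$, the estimate $0$ has this accuracy. Each dictionary is independent of the part used to fit it. So, for large $C_0$, the conditional probability that $F$ fails to fit a given admissible dictionary is at most $|W|^2(n|W|)^{-p-5}\le n^{-p-5}$.

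There are $O(n^3\ln n)$ dictionaries. Exclude these failures successively. Then $F$ is a possible choice in Steps 2 and 3. The sets $\mathcal A$ and $\mathcal B$ have polynomial size, so $\tau(\mathcal A),\tau(\mathcal B)\lesssim\tau_n$. By Lemma 2.1(ii) for $\mathcal A$, a rotation of $F$ is a possible choice in Step 4 once $C_2$ is large. This proves (ii). Lemma 2.1(ii) for $\mathcal B$, together with the constraint in Step 4, gives (iii). □

On $\Omega$, fix $O$ as in (iii) and put $\mathbf h=O\mathbf f$. Each coordinate satisfies $|h_i|\le\mu$, so
$$u\sum_{\lambda\in S}|\theta_\lambda(h_i)|\lesssim\mu(S).\tag{2.2}$$

**Theorem 2.1.** *Let $C_3$ be large enough. On $\Omega$, fix $i$ and a layer, and let $\theta$ be the coefficients of $h_i$ in this layer. Then $\widetilde y^*(1)\le\theta^*(1)$ and*
$$(\widetilde y-\theta)^*(N)\le2\min\{\theta^*(\lceil N/4\rceil),\ t(\lceil N/4\rceil)\}\qquad\text{for all }N\ge1 .$$

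*Proof.* Put $\xi=y-\theta$ and $\bar t=t/C_3$. The quantity $NL$ is nondecreasing in $N$. It follows from (1.5) that $\bar t(N)$ is nonincreasing and $N\bar t(N)$ is nondecreasing. We first prove
$$\xi^*(N)\lesssim\bar t(N).\tag{2.3}$$
To do so, fix $N$ and count the indices with $|\xi_\lambda|>C\bar t(N)$, for a large constant $C$.

*Inactive indices.* Every set $S$ of $N$ inactive indices satisfies
$$\mu(S)\lesssim\min\{v,(N/n)^{1/2}\}\le v^{1/2}(N/n)^{1/4}.$$
For $u\ge1/n$, this follows from (2.1) and Lemma 2.2(i) with $K=n$. For $u<1/n$, it follows from (2.1) and $v\le V^{1/2}\le(N/n)^{1/2}$. Since $\xi=-\theta$ on $S$, (2.2) shows that at most $N-1$ inactive indices are counted.

*Active indices.* The maps $G_0$, $G_1$ and $OF$ all fit $W=W(K,K',N')$, and $A(G_0,W)\subset\mathcal A$. Lemmas 2.1(i) and 2.2(iii) give $\|G_1-OF\|_W\lesssim\tau(W)$. Also $|W|\le(2eK'/N')^{N'}$. Test with the $N'$ largest errors and their signs. This shows that the $N'$-th largest $|\xi_\lambda|$ among the ranks $(K,K']$ is at most a constant times
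$$\frac{\Lambda(K,N')^{1/2}}{N'u}\Big(\frac{N'\ln(eK'/N')+\ln n}n\Big)^{1/4}.\tag{2.4}$$

Put $K_{-1}=0$, and for $l\ge0$ put $K_l=64^l\lceil N/v^2\rceil$ and $N_l=\lceil N/2^l\rceil$. Then
$$\Lambda(K_{l-1},N_l)\lesssim8^{-l}v,\qquad \ln(eK_l/N_l)\lesssim(1+l)L .$$
If $(K_{l-1},K_l\wedge n]$ contains at least $N_l$ ranks, then (2.4) for this interval and $N'=N_l$ is
$$\lesssim 8^{-l/2}\,2^l(1+l)^{1/4}\,\bar t(N)\lesssim\bar t(N).$$
In every case, at most $N_l-1\le(N-1)/2^l$ indices of this interval are counted.

Altogether at most $3(N-1)$ indices are counted, so $\xi^*(3N-2)\le C\bar t(N)$. Hence $\xi^*(N)\le C\bar t(\lceil N/3\rceil)\le3C\bar t(N)$, which is (2.3). Take $C_3=3C$, so that $\xi^*\le t$.

By (1.2), $y^*(N)\le\theta^*(\lceil N/2\rceil)+t(\lceil N/2\rceil)$. The definition of $\widetilde y$ and the monotonicity of $\theta^*$ and $t$ now give
$$\widetilde y^*(N)\le\theta^*(\lceil N/2\rceil),\qquad(\widetilde y-y)^*(N)\le t(\lceil N/2\rceil).$$
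Apply (1.2) to $\widetilde y+(-\theta)$ and to $(\widetilde y-y)+\xi$ to finish the proof. □

## 3. Two Propositions

The first proposition bounds the error up to a rotation. The second bounds the cost of reducing this rotation to a permutation. Put $\delta_n=\alpha_n\rho_n$, and define $V_1$ and $V_2$ by
$$V_1^{1-1/p_1}=n^{\beta_2},\qquad V_2^{a+1/p_2}=(\ln n/n)^{\beta_2}.$$
Direct calculation gives
$$V_1=n^{\sigma/(\sigma+1-1/r)},\qquad V_1^{1/p-1}=n^{-\beta_1},\qquad V_2^{a+1/p}=(\ln n/n)^{\beta_3}.\tag{3.1}$$

**Proposition 3.1.** *For $f\in\mathcal F$, on $\Omega$, one has $\max_i\|g_i-h_i\|_p\lesssim\delta_n$.*

*Proof.* The Besov norm of $h_i$ is bounded. Together with (2.1) and (2.2), this gives
$$\theta^*(N)\lesssim\min\{u^\sigma V^{-1/r},\ v/V\}.\tag{3.2}$$
Use Theorem 2.1 and (1.1), and group the values of $N$ dyadically. We get
$$\|g_i-h_i\|_p\lesssim\sum_u\sum_{V\ge u}V^{1/p}\min\{u^\sigma V^{-1/r},\ v/V,\ t(N)\},\tag{3.3}$$
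where $u$ runs over the levels and $V$ over the powers of $2$.

Let $c=1/4-\beta_2>0$, and consider first the terms with $NL<c\ln n$. Since $NL\ge\ln(e/u)$, they have $u>n^{-c}$ and $N<\ln n$. There are $O(\ln^2n)$ such terms, and each is $\lesssim V^{1/p-1}v^{1/2}\tau_n\le n^{c/2}\tau_n$. Their sum is $O(n^{-\beta_2})$.

In the remaining terms,
$$t(N)\lesssim t':=v^{1/2}V^{-3/4}\Big(\frac L{nu}\Big)^{1/4}.$$
It therefore suffices to bound $\sum_VV^{1/p}\Sigma(V)$, where
$$\Sigma(V)=\sum_{u\le v}\min\{u^\sigma V^{-1/r},\ v/V,\ t'\}.$$
For fixed $V$, the first entry is a positive power of $u$ and the third is a negative power. Their common value at the crossing point is $H(V)$, and every summand is at most $B(V)$, where
$$H(V)=\begin{cases}n^{-\beta_2}V^{-1/p_1},&V\ge1,\\ (L/n)^{\beta_2}V^{-1/p_2},&V\le1,\end{cases}\qquad B(V)=\begin{cases}V^{-1},&V\ge1,\\ V^a,&V\le1.\end{cases}$$
Summing two geometric series, we find for every fixed $\kappa\in(0,1]$ that
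$$\Sigma(V)\lesssim B(V)^{1-\kappa}H(V)^\kappa.\tag{3.4}$$

(i) For $V\ge V_1$ we have $H/B\le V/V_1$. With $\kappa<1-1/p$, these terms sum to $O(V_1^{1/p-1})$.

(ii) For $V\le V_2$ we have $L\lesssim(V_2/V)\ln n$, so $H/B\lesssim(V_2/V)^{1+a+1/p_2}$. With $\kappa$ small, these terms sum to $O(V_2^{a+1/p})$.

(iii) For $1\le V\le V_1$ take $\kappa=1$. The sum is $\lesssim n^{-\beta_2}\sum V^{1/p-1/p_1}\lesssim\alpha_n(n^{-\beta_2}+V_1^{1/p-1})$.

(iv) For $V_2\le V\le1$ take $\kappa=1$. The sum is $\lesssim\sum(L/n)^{\beta_2}V^{1/p-1/p_2}$. This is $O(n^{-\beta_2})$ if $p<p_2$. If $p\ge p_2$, it is $O(\alpha_nV_2^{a+1/p})$, because $L\lesssim\ln n$.

The conclusion follows from (3.1). □

Let $U_0$ be the matrix with columns $F(w_l)$, where $w_l$ are the anchors of Step 5. Put
$$Z=\sqrt n\max_{\nu,c}|\widehat e_{\nu,c}-e_\nu(U_0c)|,\qquad\eta=\tau_n+(Z/\sqrt n)^{1/k},\qquad\gamma=\min\Big\{1,\frac{a+1/p}{a+1/2}\Big\}=2k\beta_4 .$$
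We need the following classical result.

**Ostrowski's theorem** ([4, Chapter VIII]). If two monic polynomials of degree $k$ have their roots in the unit disc and their coefficients differ by at most $\varepsilon$, then their roots can be matched within $C_k\varepsilon^{1/k}$.

**Proposition 3.2.** *For $f\in\mathcal F$, on $\Omega$, there is a permutation $\pi$ with*
$$\max_i\|(\widehat O\mathbf g)_i-f_{\pi(i)}\|_p\lesssim\delta_n+\eta^\gamma .$$

*Proof.* *Step 1: matching the anchors.* Any $k$ vectors of $\mathcal C$ are linearly independent. Hence there is $c_*>0$ such that, for each $x\in\mathbb R^k$, at most $k-1$ vectors $c\in\mathcal C$ satisfy $|c\cdot x|<c_*|x|$. Since $k^2(k-1)<k^3$, some $c\in\mathcal C$ satisfies $|c\cdot x|\ge c_*|x|$ for all $k^2$ differences $x$ between a row of $\widehat U$ and a row of $U_0$.

The matrix $U_0$ is a candidate in the definition of $\widehat U$, so $|e_\nu(\widehat Uc)-e_\nu(U_0c)|\le2Z/\sqrt n$ for all $\nu$. Ostrowski's theorem matches the coordinates of $\widehat Uc$ and $U_0c$ within $O(\eta)$. By the choice of $c$, it follows that $\|\widehat U-\Pi U_0\|\lesssim\eta$ for a permutation matrix $\Pi$. Define $\pi$ by $(\Pi\mathbf f)_i=f_{\pi(i)}$.

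Lemma 2.2(iii) gives $\|U-OU_0\|\lesssim\tau_n$. Comparing $\widehat O$ with the candidate $\Pi O^\top$, we get $\|\widehat OU-\Pi U_0\|\lesssim\eta$. Now apply Lemma 2.1(i) to $\widehat OG_2$ and $\Pi F$, and use Lemma 2.2(iii) once more. This yields
$$\|(\widehat O-\Pi O^\top)OF\|_{\mathcal B}\lesssim\eta.\tag{3.5}$$

*Step 2: passing to $L^p$.* Let $b'$ be the $i$-th row of $\widehat O-\Pi O^\top$, so that
$$(\widehat O\mathbf g)_i-f_{\pi(i)}=(\widehat O(\mathbf g-\mathbf h))_i+b'\cdot\mathbf h .$$
Take $b\in\mathcal N$ within $1/n$ of $b'$. Since $|b\cdot\mathbf h|\le2kM$, truncation does not increase the distance to $b\cdot\mathbf h$. Proposition 3.1 gives
$$\|\bar g_b-b\cdot\mathbf h\|_p\le\|b\cdot\mathbf g-b\cdot\mathbf h\|_p\lesssim\delta_n.\tag{3.6}$$
So it suffices to prove that $D:=\|\bar g_b\|_p\lesssim\delta_n+\eta^\gamma$. We may assume that $D\ge C\delta_n$ with $C$ large.

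By (3.5), $|\int(b\cdot\mathbf h)\chi_b|\lesssim\eta\|\chi_b\|_{\bar p}$. With (3.6) and Hölder's inequality, this gives
$$D^p=\int\bar g_b\chi_b\lesssim\delta_nD^{p-1}+\eta\|\chi_b\|_{\bar p}.$$
The first term can be absorbed, so
$$D^p\lesssim\eta\|\chi_b\|_{\bar p}.\tag{3.7}$$
If $p\le2$, then $\|\chi_b\|_{\bar p}=D^{p-1}$, and $D\lesssim\eta$ as required.

Let $p>2$. We claim that $\|\bar g_b\|_\infty\lesssim D^{a/(a+1/p)}$. For $a=0$ this follows from the truncation. For $a>0$, Theorem 2.1 and (3.2) show that the coefficients of $b\cdot\mathbf g$ at level $u$ are $O(u^a)$. By Hölder's inequality and (3.6), they are also $\lesssim u^{-1/p}\|b\cdot\mathbf g\|_p\lesssim u^{-1/p}D$. Therefore
$$\|\bar g_b\|_\infty\le\|b\cdot\mathbf g\|_\infty\lesssim\sum_u\min\{u^a,u^{-1/p}D\}\lesssim D^{a/(a+1/p)},$$
which proves the claim. Insert it, together with $\|\chi_b\|_2\le\|\bar g_b\|_\infty^{p/2-1}D^{p/2}$, into (3.7). We obtain $D^{(a+1/2)/(a+1/p)}\lesssim\eta$, that is, $D\lesssim\eta^\gamma$. □

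## 4. Proofs

### 4.1. Proof of Theorem 1.1

*Proof.* Condition on the first four parts of the sample, on $\Omega$. Each $w^c$ is admissible. By independence of the blocks, $e_\nu(w^c(X_{t1}),\dots,w^c(X_{tk}))$ has mean $e_\nu(U_0c)$ and second moment at most $4^k$.

The median can deviate by more than $x/\sqrt n$ only if $\lceil p\rceil+1$ independent group means do so. Chebyshev's inequality then gives $P(Z>x)\lesssim x^{-2p-2}$ for $x\ge1$. Hence
$$E\,\eta^{\gamma p}1_\Omega\lesssim\big(\tau_n^\gamma+n^{-\beta_4}\big)^p .$$
Moreover $\tau_n^\gamma\lesssim\rho_n$. Indeed, $\gamma/4=1/4>\beta_2$ for $p\le2$, and $\gamma/4=(a+1/p)/(4a+2)\ge\beta_3$ for $p>2$.

The definition of $\widehat f_i$ gives $\|\widehat f_i-f_{\pi(i)}\|_p\le2\|(\widehat O\mathbf g)_i-f_{\pi(i)}\|_p+1/n$. All the factors $f_i$ and $\widehat f_i$ have $L^p$ norm at most $1\vee M$. Replacing them one at a time and using Fubini's theorem, we get
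$$\Delta_p(\widehat f,f)\lesssim\sum_i\|\widehat f_i-f_{\pi(i)}\|_p .$$
Proposition 3.2 now gives the required bound on $\Omega$. On $\Omega^c$ the loss is bounded, and $P(\Omega^c)\lesssim n^{-p}$. □

### 4.2. Proof of Theorem 1.2

*Proof.* Fix a smooth compactly supported density $\omega$ that equals a positive constant on $[0,8T]^d$. For $R\ge1$ put
$$f_0(x)=\tfrac12\omega(x-x_R)+\tfrac1{2R}\,\omega(R^{-1/d}x),$$
where $x_R$ makes the two supports disjoint. The $W^m_r$ and $L^\infty$ norms of $f_0$ are bounded uniformly in $R$. Choose $M_0$ so that its Besov and $L^\infty$ norms are at most $M_0/2$.

Fix a level $u$. Some layer with $\iota\ne0$ has $K=\lceil4R/u\rceil$ cubes inside $[0,8TR^{1/d}]^d$, and $f_0\sim1/R$ there. Let $1\le N\le R/u$ and
$$\varepsilon\le c\min\{R^{-1},u^\sigma V^{-1/r}\},\tag{4.1}$$
where $c$ denotes a small constant. For a set $S$ of $N$ of these $K$ indices, put $h_S=\varepsilon\sum_{\lambda\in S}\psi_\lambda$. Then $\int h_S=0$, $|h_S|\le f_0/2$ and $\|h_S\|_{B^s_{r,q}}\le M_0/2$. So every product of factors $f_0+\zeta_ih_S$ with $|\zeta_i|\le1$ belongs to $\mathcal F$.

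All these factors coincide on the support of $\omega(\cdot-x_R)$. Restricting all variables but one to that support shows that two such products satisfy
$$\Delta_p(f,f')\gtrsim\min_\pi\max_i\|f_i-f'_{\pi(i)}\|_p.\tag{4.2}$$
Note also that $\Delta_p$ is a pseudometric.

*Step 1: two colliding factors.* Let
$$f^S=(f_0+h_S)\otimes(f_0-h_S)\otimes f_0^{\otimes(k-2)}.$$
Since $K\ge4N$, there is a family of $J\ge2$ sets $S$ whose symmetric differences have more than $N/2$ elements, with $\ln J\gtrsim N\ln(K/N)$ [15, Lemma 4.10]. For distinct members $S,S'$, each of $h_S$ and $h_S\pm h_{S'}$ has $L^p$ norm $\gtrsim\varepsilon V^{1/p}$. By (4.2), the densities $f^S$ and $f_0^{\otimes k}$ are pairwise separated by a constant times $\varepsilon V^{1/p}$.

Exchanging the first two blocks with probability $1/2$ does not change $Y_t$. After this exchange their joint density is $f_0\otimes f_0-h_S\otimes h_S$, whose $\chi^2$ divergence from $f_0\otimes f_0$ equals $(\int h_S^2/f_0)^2$. So the Kullback divergence between the laws of the sample under $f^S$ and $f_0^{\otimes k}$ is $\lesssim n(\varepsilon^2VR)^2$. This is at most $\frac1{10}\ln J$ if
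$$n\varepsilon^4VuR^2\le c\ln(4R/V).\tag{4.3}$$
Under (4.1) and (4.3), Fano's method [18, Theorem 2.5] shows that the minimax risk is $\gtrsim(\varepsilon V^{1/p})^p$.

We use the following choices. In each row, $u$ is rounded down to a level, $V$ is rounded down to a multiple of $u$, and $\varepsilon$ is multiplied by a small constant.

| Zone | $R$ | $V$ | $u$ | $\varepsilon$ | Order of $\varepsilon V^{1/p}$ |
|---|---|---|---|---|---|
| tail | $V_1$ | $V_1$ | $V_1/n$ | $1/V_1$ | $n^{-\beta_1}$ |
| dense | $1$ | $1$ | $n^{-1/(4\sigma+1)}$ | $n^{-\beta_2}$ | $n^{-\beta_2}$ |
| sparse, $\sigma\le1/r$ | $1$ | $V_2$ | $V_2^{1/(\sigma r)}$ | $1$ | $(\ln n/n)^{\beta_3}$ |
| sparse, $\sigma>1/r$ | $1$ | $V_2$ | $V_2$ | $V_2^a$ | $(\ln n/n)^{\beta_3}$ |

By (3.1), the listed values satisfy $u\le V\wedge1$ and $\varepsilon=u^\sigma V^{-1/r}\le1/R$. The quantity $n\varepsilon^4VuR^2$ equals $1$ in the first two rows. In the last two it equals $\ln n$, which is of order $\ln(4/V_2)$. So (4.1) and (4.3) hold after the adjustments, and the minimax risk is $\gtrsim\rho_n^p$.

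*Step 2: $k$ colliding factors.* We match moments, as is customary for finite mixtures [8]. Take $R=N=1$ and $h_S=\varepsilon\psi_\lambda$. Let $\zeta$ and $\zeta'$ in $[-1,1]^k$ list the points where the Chebyshev polynomial of degree $k$ equals $0$ and $1/2$ respectively. The two lists are disjoint, and $e_\nu(\zeta)=e_\nu(\zeta')$ for $\nu<k$. Put
$$f=\bigotimes_i(f_0+\varepsilon\zeta_i\psi_\lambda),\qquad f'=\bigotimes_i(f_0+\varepsilon\zeta_i'\psi_\lambda).$$
By (4.2), $\Delta_p(f,f')\gtrsim\varepsilon u^{1/p}$.

A uniformly random reordering of the blocks does not change $Y_t$. With $e_0=1$, it turns $f$ into the density
$$\sum_{I\subset\{1,\dots,k\}}\binom k{|I|}^{-1}e_{|I|}(\zeta)\,\varepsilon^{|I|}\prod_{i\in I}\psi_\lambda(x_i)\prod_{i\notin I}f_0(x_i).$$
So the two reordered densities differ by a constant multiple of $\varepsilon^k\psi_\lambda^{\otimes k}$. Both are bounded below by a positive constant on $Q_\lambda^k$, and hence their $\chi^2$ divergence is $O((\varepsilon^2u)^k)$.

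If $\varepsilon^2u\le cn^{-1/k}$, the two-point bound [18, Theorem 2.2] shows that the minimax risk is $\gtrsim(\varepsilon u^{1/p})^p$. For $p\le2$, take $u=1$ and $\varepsilon\sim n^{-1/(2k)}$. For $p>2$, take $u\sim n^{-1/(k(2a+1))}$ and $\varepsilon\sim u^a$. With small constants, both choices satisfy this condition and (4.1), and both give $\varepsilon u^{1/p}\sim n^{-\beta_4}$. Together with Step 1, this proves the theorem. □
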